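\documentclass[12pt]{amsart}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{axiom}{Axiom}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Htwo}{\mathrm{H}_2}

\title[Two-Group Societies and Polarization]{Two-Group Societies and the Measurement of Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the Esteban--Ray model with indivisible individuals, where antagonism is continuous in distance, zero at distance zero and positive otherwise. Crespo and Ravent\'os-Pujol proved that a monotone antagonism function has the form $\pi^\alpha f(d)$ if every replication of the population preserves the ranking of all societies. We reach the same conclusion when only doubling and tripling are considered, and only societies with two groups are ranked. Neither a single ratio nor groups of equal size would suffice. Under the three Esteban--Ray axioms, in their finite-population form, monotonicity can also be dropped, and we determine the exact range of $\alpha$ for each $f$.
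\end{abstract}
\maketitle

\section*{Introduction}

Esteban and Ray \cite{ER} (ER) measure polarization by adding up the antagonism $\theta(\pi,d)$ that a member of a group of size $\pi$ feels toward a person at distance $d$. They restrict $\theta$ through three axioms and a homotheticity requirement, Condition H, under which rescaling two populations by a common ratio preserves their ranking. Their characterization of $\theta=K\pi^\alpha d$ was corrected by Kawada, Nakamura and Sunada \cite{KNS}. It has counterparts for densities \cite{DER} and for networks \cite{HO}, both of which retain Condition H.

Crespo and Ravent\'os-Pujol \cite{CR} (CR) recently studied the model with integer group sizes. Their main result \cite[Theorem 2.1]{CR} says that, for $\theta$ non-decreasing in both arguments, Condition H alone is equivalent to $\theta(\pi,d)=\pi^\alpha f(d)$ with $\alpha\ge0$. The proof compares societies with arbitrarily many groups, uses every integer ratio, and ends with a theorem of Erd\H{o}s \cite{Erdos} on monotone arithmetic functions. The three axioms, in contrast, never involve more than three groups. It is therefore natural to ask how much of Condition H is needed.

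We answer this question and draw two consequences. Throughout, as in CR, $\theta$ is continuous in $d$, zero at $d=0$ and positive for $d>0$.

First, \emph{two groups suffice}. If multiplication by an integer $\lambda\ge2$ preserves the ranking of two-group societies, then it preserves the ranking of all societies (Theorem~\ref{one}). No monotonicity is needed for this. When $\theta$ is non-decreasing in $\pi$, the form $\pi^\alpha f(d)$ follows from any two ratios that are not powers of a common integer (Theorem~\ref{two}). For instance, it is enough that doubling preserve the ranking of societies split $1:1$ or $1:2$, and that tripling preserve the ranking of societies split $1:1$ or $1:3$. This contains the theorem of CR. The conclusion fails with one ratio, and it fails with the split $1:1$ alone, even if monotonicity and all three axioms hold.

Second, we characterize the indices that satisfy the three axioms and this weak homotheticity, with \emph{no monotonicity assumption} on $\theta$ (Theorem~\ref{full}). They are given by $\pi^\alpha f(d)$ with $f$ convex and $0<\alpha\le\bar\alpha(f)$, where $\bar\alpha(f)$ is determined by the single number $\inf_d f(2d)/f(d)$. The roles of convexity and of $\alpha>0$ were found by CR. They expressed Axiom 3 as an infinite system of inequalities and explored the range of $\alpha$ numerically.

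Third, we locate the ER indices inside this family without dividing individuals. They are the members for which the neighborhood in Axiom 1 can be chosen independently of the size $p$ of the large group. For every other member it must shrink, at some location, at least as fast as $p^{-\alpha/2}$ (Proposition~\ref{tolerance}).

The main difficulty lies in the first result. CR turn an ordinal hypothesis into a cardinal identity by placing many groups almost at the same point, which multiplies the index by any desired integer. With two groups this device is unavailable, and we are led instead to a map that commutes with linear combinations of its own iterates. The related equation $G(s+G(s))=G(s)+G(G(s))$ has been studied by Matkowski \cite{Mat}, through commuting functions, and by Jarczyk \cite{Jar}. Our coefficients are different, and for them a single such equation admits nonlinear solutions (Example~\ref{ex-mono}). Our argument uses two classical ideas: the comparison of commuting monotone maps along an orbit, and a maximum principle of the type associated with Choquet and Deny \cite{CD}.

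Section~\ref{model} sets up the model. Section~\ref{structure} treats homotheticity and Section~\ref{axioms} the three axioms. Section~\ref{family} gives the characterization and the examples that delimit it. Section~\ref{compare} compares the resulting indices with those of ER.

\section{The Model with Indivisible Individuals}\label{model}

\subsection{Distributions and antagonism}

Let $\N=\{1,2,\dots\}$. A \emph{distribution} with $n\ge2$ groups is a pair $(\bm\pi,\bm y)$, where $\bm\pi\in\N^n$ lists the group sizes and $\bm y\in\R^n$ lists their pairwise distinct positions.

\begin{definition}\label{ant}
An \emph{antagonism function} is a map $\theta:\N\times[0,\infty)\to\R$ such that, for every $\pi$, the function $\theta(\pi,\cdot)$ is continuous, $\theta(\pi,0)=0$, and $\theta(\pi,d)>0$ for $d>0$. Its \emph{polarization index} is
\[
P(\bm\pi,\bm y)=\sum_{i,j}\pi_i\pi_j\,\theta(\pi_i,|y_i-y_j|).
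\]
\end{definition}

This is \cite[Definition 1.4]{CR} with both monotonicity requirements removed. From now on $\theta$ is an antagonism function and $P$ is its index. Whenever we write $\theta=\pi^\alpha f(d)$, the function $f=\theta(1,\cdot)$ is thus continuous, zero at $0$ and positive elsewhere.

Two groups of sizes $p$ and $q$ at distance $d$ have polarization
\[
S_{p,q}(d)=pq\,\bigl(\theta(p,d)+\theta(q,d)\bigr).
\]
In general, $P$ is the sum of these terms over all unordered pairs of groups.

\subsection{Restricted forms of Condition H}

We say that an integer $\lambda\ge2$ \emph{preserves the ranking} of a class of distributions if, for any two of its members,
\[
P(\bm\pi,\bm y)\ge P(\bm\pi',\bm y')\quad\Longrightarrow\quad P(\lambda\bm\pi,\bm y)\ge P(\lambda\bm\pi',\bm y').
\]
Condition H asks this of every $\lambda$ and of the class of all distributions.

\begin{definition}
The index $P$ satisfies $\Htwo(\lambda)$ if $\lambda$ preserves the ranking of two-group distributions. It satisfies $\Htwo^*(\lambda)$ if $\lambda$ preserves the ranking of the smaller class of two-group distributions with sizes $(p,p)$ or $(p,\lambda p)$, $p\in\N$.
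\end{definition}

Two integers $\lambda,\mu\ge2$ are \emph{independent} if $\log\lambda/\log\mu$ is irrational, that is, if they are not powers of a common integer.

\section{The Structure of Antagonism under Two-Group Homotheticity}\label{structure}

The argument has three parts. Condition $\Htwo(\lambda)$ makes polarization after replication a monotone function $G$ of polarization before it. The formula for $S_{p,q}$ then forces $G$ to commute with certain combinations of its iterates, and this makes $G$ linear. Finally, two independent ratios determine the dependence on $\pi$.

\begin{theorem}\label{one}
For an antagonism function $\theta$ and an integer $\lambda\ge2$, the following are equivalent:
\begin{enumerate}
\item[(a)] $P$ satisfies $\Htwo(\lambda)$;
\item[(b)] there is $c_\lambda>0$ such that $\theta(\lambda\pi,d)=c_\lambda\theta(\pi,d)$ for all $\pi$ and $d$;
\item[(c)] $\lambda$ preserves the ranking of all distributions.
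\end{enumerate}
If $\theta$ is non-decreasing in $\pi$, they are also equivalent to $\Htwo^*(\lambda)$.
\end{theorem}

The proof rests on the next lemma. Powers of maps denote iterates, and inequalities between maps are pointwise.

\begin{lemma}\label{rigid}
Let $\lambda\ge2$, let $G:(0,\infty)\to(0,\infty)$ be non-decreasing and onto, and put
\[
F_n(s)=\tfrac12\bigl(\lambda^n s+\lambda^{-n}G^n(s)\bigr),\qquad n=1,2.
\]
Suppose that $G$ commutes with $F_1$, and that either
\begin{enumerate}
\item[(i)] $G$ commutes with $F_2$, or
\item[(ii)] $G(s)\ge\lambda^2s$ for all $s$.
\end{enumerate}
Then $G(s)/s$ is constant.
\end{lemma}

\begin{proof}
Being monotone and onto, $G$ is continuous and tends to $0$ at $0$. Hence $F:=F_1$ is an increasing homeomorphism of $(0,\infty)$. Since $F(s)>s$ for all $s$, every orbit $F^m(s)$ tends to $\infty$ as $m\to\infty$ and to $0$ as $m\to-\infty$. Write
\[
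\kappa(s)=G(s)/s,\qquad c_-=\inf\kappa,\qquad c_+=\sup\kappa.
\]

Consider the polynomials $A_n(X)=\frac12(\lambda^n+\lambda^{-n}X^n)$. Let $\Sigma$ be the set of finite products, including $1$, of $X,A_1,A_2$ in case (i), and of $X,A_1$ in case (ii). For $U=\sum u_iX^i\in\Sigma$ define the non-decreasing map $\widehat U=\sum u_iG^i$, so that $\widehat X=G$ and $\widehat{A_n}=F_n$. If $V=\sum v_jX^j$ and $\widehat V$ commutes with $G$, then
\[
\widehat U(\widehat V(s))=\sum_iu_i\widehat V(G^i(s))=\sum_{i,j}u_iv_jG^{i+j}(s)=\widehat{UV}(s).
\]
By induction on the number of factors, $\widehat V$ commutes with $G$ for every $V\in\Sigma$. Thus $\widehat U\circ\widehat V=\widehat{UV}$ on $\Sigma$, and all these maps commute.

\smallskip
\emph{Step 1: if $\varphi,\psi$ are non-decreasing self-maps of $(0,\infty)$ that commute with $F$, and $\varphi(s_0)\le\psi(s_0)$ for some $s_0$, then $\varphi\le F\circ\psi$.}

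Put $s_m=F^m(s_0)$. Then $\varphi(s_m)\le\psi(s_m)$ for all $m\in\mathbb Z$. Each $s$ lies in some $[s_m,s_{m+1}]$, and
\[
\varphi(s)\le\varphi(s_{m+1})\le\psi(s_{m+1})=F(\psi(s_m))\le F(\psi(s)).
\]

\smallskip
\emph{Step 2: $c_->0$ and $c_+<\infty$.}

Choose $m\ge0$ with $1\le F^m(G(1))$. By Step 1, $s\le F^{m+1}(G(s))$ for all $s$. The right side is a combination of the $G^i(s)$, $i\ge1$, with non-negative coefficients adding up to $A_1(1)^{m+1}$. If $G(s)\le s$, each of these iterates is at most $G(s)$, so $s\le A_1(1)^{m+1}G(s)$. Hence $c_->0$.

For the upper bound, suppose first that $G(s_0)\le F(s_0)$ for some $s_0$. Then $G(s_m)\le F(s_m)$ along the orbit $s_m=F^m(s_0)$, $m\in\mathbb Z$. By the definition of $F$ this gives $G(s_m)\le\lambda s_m$, and so $s_{m+1}\le\lambda s_m$. For $s\in[s_m,s_{m+1}]$ we obtain $G(s)\le\lambda s_{m+1}\le\lambda^2s$.

Otherwise $R=F^{-1}\circ G$ satisfies $R(s)>s$ for all $s$. As $R$ is continuous, $R^N(1)\ge F(G(1))$ for some $N\ge1$. Step 1 gives $F\circ G\le F\circ R^N$, that is, $F^N\circ G\le G^N$. The leading coefficient of $A_1^NX$ is $(2\lambda)^{-N}$, so $(2\lambda)^{-N}G^{N+1}\le G^N$. Since $G^N$ is onto, $c_+\le(2\lambda)^N$.

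\smallskip
\emph{Step 3: if $U,V\in\Sigma$ and $\widehat U\le\widehat V$, then $U(c_-)\le V(c_-)$ and $U(c_+)\le V(c_+)$.}

Dividing $G(F(s))=F(G(s))$ by $F(s)$ yields the mean value identity
\[
\kappa(F(s))=\frac{\lambda^2}{\lambda^2+\kappa(s)}\,\kappa(s)+\frac{\kappa(s)}{\lambda^2+\kappa(s)}\,\kappa(G(s)).
\]
By Step 2, both weights are bounded below by some $\delta>0$. Fix $c\in\{c_-,c_+\}$ and let $e=|c-\kappa|$. Since $c-\kappa$ does not change sign,
\[
e(s)\le\delta^{-1}e(F(s)),\qquad e(G(s))\le\delta^{-1}e(F(s)).
\]
Because $F$ and $G$ commute, it follows that
\[
e(G^i(s))\le\delta^{-i}e(F^i(s))\le\delta^{-N}e(F^N(s)),\qquad 0\le i\le N.
\]
Let $N$ bound the degrees of $U$ and $V$. As $\inf e=0$ and $F^N$ is onto, there are points $t_j$ with $e(F^N(t_j))\to0$. Then $\kappa(G^i(t_j))\to c$, and hence $G^i(t_j)/t_j\to c^i$, for $0\le i\le N$. Therefore $\widehat U(t_j)/t_j\to U(c)$ and $\widehat V(t_j)/t_j\to V(c)$, which proves the claim.

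\smallskip
\emph{Step 4: there is $\gamma\ge1$ such that $W(c_+)=W(c_-)^\gamma$ for all $W\in\Sigma$.}

Let $U,V\in\Sigma$. For each $N$, Step 1 with $s_0=1$ shows that $\widehat{U^N}\le\widehat{A_1V^N}$ or $\widehat{V^N}\le\widehat{A_1U^N}$. One alternative holds for infinitely many $N$. Apply Step 3, take $N$th roots and let $N\to\infty$. We find that $U-V$ cannot be positive at one of $c_-,c_+$ and negative at the other.

Now $A_1(c_+)\ge A_1(c_-)>1$. Suppose that the two numbers $\log W(c_\pm)/\log A_1(c_\pm)$ were different, and take $m\in\mathbb Z$, $n\in\N$ with $m/n$ strictly between them. Then $U=W^nA_1^{|m|}$ and $V=A_1^{m+|m|}$ would contradict the previous paragraph. So the claim holds with $\gamma=\log A_1(c_+)/\log A_1(c_-)$.

\smallskip
\emph{Step 5: $\gamma=1$.}

Suppose that $\gamma>1$, so that $c_+\ne c_-$. In case (i) we use the identities
\[
\tfrac12(A_2+X)=A_1^2,\qquad A_2-X=\frac{(X-\lambda^2)^2}{2\lambda^2}.
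\]
Evaluating the first at $c_+$ and at $c_-$, and using Step 4, we get
\[
\frac{A_2(c_-)^\gamma+c_-^\gamma}{2}=\Bigl(\frac{A_2(c_-)+c_-}{2}\Bigr)^{\gamma}.
\]
Strict convexity of $t\mapsto t^\gamma$ forces $A_2(c_-)=c_-$, and then $A_2(c_+)=c_+$ by Step 4. The second identity gives $c_-=\lambda^2=c_+$, a contradiction.

In case (ii) we have $c_-^\gamma\ge\lambda^{2\gamma}>\lambda^{\gamma+1}$. Hence $\lambda^\gamma-\lambda<c_-^\gamma(\lambda^{-1}-\lambda^{-\gamma})$, and
\[
A_1(c_-)^\gamma\le\frac{\lambda^\gamma+\lambda^{-\gamma}c_-^\gamma}{2}<\frac{\lambda+\lambda^{-1}c_-^\gamma}{2}=A_1(c_+),
\]
contrary to Step 4. Thus $\gamma=1$ in both cases, and $W=X$ gives $c_+=c_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{one}]
If (b) holds, then $P(\lambda\bm\pi,\bm y)=\lambda^2c_\lambda P(\bm\pi,\bm y)$, which gives (c). Clearly (c) implies (a), and (a) implies $\Htwo^*(\lambda)$.

Assume (a). For fixed $p,q$, the values $S_{p,q}(d)$, $d>0$, form an interval with infimum $0$. Moreover $S_{\lambda,\lambda q}(1)\ge\lambda^2q\,\theta(\lambda,1)\to\infty$ as $q\to\infty$. So the numbers $S_{\lambda p,\lambda q}(d)$ fill $(0,\infty)$, and so do the numbers $S_{p,q}(d)$. By $\Htwo(\lambda)$, applied in both directions in the case of a tie, the rule
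\begin{equation}\label{defG}
G\bigl(S_{p,q}(d)\bigr)=S_{\lambda p,\lambda q}(d)
\end{equation}
defines a non-decreasing map of $(0,\infty)$ onto itself. The set $J=\{S_{p,p}(d):p\in\N,\ d>0\}$ is an interval with infimum $0$. There are two cases.

Suppose that $J$ is bounded. Then $\theta(q,d)=S_{q,q}(d)/(2q^2)\to0$ as $q\to\infty$. Fix $p$ and $d>0$, and let $t_q=S_{p,q}(d)$. As $q\to\infty$,
\[
t_q\sim pq\,\theta(p,d),\qquad G(t_q)\sim\lambda^2pq\,\theta(\lambda p,d).
\]
For large $s$, let $q$ be the largest integer with $t_q\le s$. Then $G(t_q)/t_{q+1}\le G(s)/s\le G(t_{q+1})/t_q$, and so
\[
\lim_{s\to\infty}\frac{G(s)}{s}=\lambda^2\,\frac{\theta(\lambda p,d)}{\theta(p,d)}.
\]
The left side does not depend on $(p,d)$, which proves (b).

Suppose that $J=(0,\infty)$. Any $s>0$ can be written as $s=2p^2\theta(p,d)$. By \eqref{defG}, $G^n(s)=2\lambda^{2n}p^2\theta(\lambda^np,d)$, and therefore
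\[
F_n(s)=\lambda^np^2\bigl(\theta(p,d)+\theta(\lambda^np,d)\bigr)=S_{p,\lambda^np}(d).
\]
The same formula applied to $G(s)=S_{\lambda p,\lambda p}(d)$ gives
\begin{equation}\label{commute}
F_n(G(s))=S_{\lambda p,\lambda^{n+1}p}(d)=G(F_n(s)).
\end{equation}
By Lemma~\ref{rigid}(i), $G(s)/s=\lambda^2\theta(\lambda p,d)/\theta(p,d)$ is constant. This is (b).

Finally, let $\theta$ be non-decreasing in $\pi$ and assume only $\Htwo^*(\lambda)$. Since $S_{\lambda p,\lambda p}(1)\ge2p^2\theta(1,1)$, the numbers $S_{\lambda p,\lambda p}(d)$ fill $(0,\infty)$, and in particular $J=(0,\infty)$. Hence \eqref{defG}, restricted to $q\in\{p,\lambda p\}$, still defines a non-decreasing map of $(0,\infty)$ onto itself. It satisfies \eqref{commute} for $n=1$, and monotonicity of $\theta$ gives $G(s)\ge\lambda^2s$. Lemma~\ref{rigid}(ii) yields (b).
\end{proof}

A standard density argument now gives the power form. We state it under a weak monotonicity hypothesis, which will later be derived from Axiom 2.

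\begin{theorem}\label{two}
Let $\lambda,\mu\ge2$ be independent integers and let $\theta$ be an antagonism function.
\begin{enumerate}
\item[(a)] Suppose that $\pi^2\theta(\pi,d)$ is non-decreasing in $\pi$. Then $P$ satisfies $\Htwo(\lambda)$ and $\Htwo(\mu)$ if and only if $\theta(\pi,d)=\pi^\alpha f(d)$ for some real $\alpha$.
\item[(b)] Suppose that $\theta(\pi,d)$ is non-decreasing in $\pi$. Then $P$ satisfies $\Htwo^*(\lambda)$ and $\Htwo^*(\mu)$ if and only if $\theta(\pi,d)=\pi^\alpha f(d)$ for some $\alpha\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\theta=\pi^\alpha f(d)$, then $P$ is homogeneous in $\bm\pi$ and satisfies Condition H. For the converse, put $\psi(\pi,d)=\pi^2\theta(\pi,d)$. In both parts $\psi$ is non-decreasing in $\pi$, and Theorem~\ref{one} provides real constants $a,b$ with
\[
\psi(\lambda\pi,d)=\lambda^a\psi(\pi,d),\qquad\psi(\mu\pi,d)=\mu^b\psi(\pi,d).
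\]
Fix $p,q\in\N$ and $d>0$. Since $\log\lambda/\log\mu$ is irrational, there are integers $i_k,j_k\to\infty$ such that $r_k=\lambda^{i_k}p/(\mu^{j_k}q)$ satisfies $r_k\le1$ and $r_k\to1$. The inequality $\psi(\lambda^{i_k}p,d)\le\psi(\mu^{j_k}q,d)$ reads
\[
r_k^a\,\mu^{(a-b)j_k}\,p^{-a}\psi(p,d)\le q^{-a}\psi(q,d).
\]
Letting $k\to\infty$ shows that $a\le b$, and exchanging $\lambda$ and $\mu$ gives $a=b$. The same limit now gives $p^{-a}\psi(p,d)\le q^{-a}\psi(q,d)$ for all $p,q$. So $p^{-a}\psi(p,d)$ does not depend on $p$, and $\theta(\pi,d)=\pi^{a-2}\theta(1,d)$. In part (b), monotonicity forces $\alpha=a-2\ge0$.
\end{proof}

Part (b) contains \cite[Theorem 2.1]{CR}, since $f=\theta(1,\cdot)$ is non-decreasing whenever $\theta$ is non-decreasing in $d$.

\section{Axioms 1--3 without Monotonicity}\label{axioms}

We take the axioms in the form used by CR. Group sizes are positive integers, and $B(x,\epsilon)=(x-\epsilon,x+\epsilon)$. For $\alpha\ge0$ and non-decreasing $f$, Propositions~\ref{ax1} and \ref{ax2}(b) follow from \cite[Propositions 3.1 and 3.2]{CR}. We give the short proofs because neither restriction is available to us in advance.

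\subsection{On Axiom 1}

The first axiom says that polarization rises when two small neighboring groups unite in the presence of a larger one.

\begin{axiom}
For all $p\ge2$ and $x>0$ there are $\epsilon\in(0,x]$ and an integer $q_0$ with $1\le q_0<p$ such that, for all $q\le q_0$ and all distinct $a,b\in B(x,\epsilon)$,
\[
P((p,q,q),(0,a,b))<P\bigl((p,2q),(0,\tfrac{a+b}2)\bigr).
\]
\end{axiom}

\begin{proposition}\label{ax1}
Let $\theta=\pi^\alpha f(d)$ with $\alpha\in\R$. If $\alpha>0$, Axiom 1 holds. If $f$ is convex and Axiom 1 holds, then $\alpha>0$.
\end{proposition}

\begin{proof}
Put $m=\frac{a+b}2$ and $D=f(a)+f(b)-2f(m)$. The merger changes $P$ by
\begin{equation}\label{merger}
2pq^{\alpha+1}(2^\alpha-1)f(m)-pq(p^\alpha+q^\alpha)D-2q^{\alpha+2}f(|b-a|).
\end{equation}
If $\alpha>0$, this has a positive limit as $a,b\to x$, so the axiom holds with $q_0=1$. If $f$ is convex, then $D\ge0$, and \eqref{merger} is negative whenever $\alpha\le0$.
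\end{proof}

\subsection{On Axiom 2}

The second axiom says that polarization rises when a middle group moves toward the nearer and smaller of two outer groups.

\begin{axiom}
For all $p,q,r$ with $p>r$, all $x,y$ with $0<y-x<x$, and all $\Delta\in(0,y-x)$,
\[
P((p,q,r),(0,x,y))<P((p,q,r),(0,x+\Delta,y)).
\]
\end{axiom}

Part (a) below uses no homotheticity. It supplies the hypothesis of Theorem~\ref{two}(a).

\begin{proposition}\label{ax2}\leavevmode
\begin{enumerate}
\item[(a)] For any antagonism function, Axiom 2 implies that $\pi^2\theta(\pi,d)$ is non-decreasing in $\pi$.
\item[(b)] Let $\theta=\pi^\alpha f(d)$ with $\alpha\in\R$. Axiom 2 implies that $f$ is convex. If $\alpha\ge0$ and $f$ is convex, Axiom 2 holds.
\end{enumerate}
\end{proposition}

\begin{proof}
With $z=y-x$, the axiom states that
\begin{equation}\label{shift}
S_{p,q}(x+\Delta)-S_{p,q}(x)>S_{r,q}(z)-S_{r,q}(z-\Delta)
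\end{equation}
for $p>r$ and $0<\Delta<z<x$. By continuity it implies
\begin{equation}\label{shift2}
S_{p,q}(x+\Delta)-S_{p,q}(x)\ge S_{r,q}(x)-S_{r,q}(x-\Delta),\qquad 0<\Delta\le x.
\end{equation}

(a) Take $\Delta=d/N$ and add \eqref{shift2} over $x=\Delta,2\Delta,\dots,N\Delta$. The sums telescope to $S_{p,q}(d+\Delta)-S_{p,q}(\Delta)\ge S_{r,q}(d)$. Letting $N\to\infty$ gives $S_{p,q}\ge S_{r,q}$ for all $q$ and $p>r$. Hence $S_{p,p}\ge S_{r,p}=S_{p,r}\ge S_{r,r}$, as required.

(b) In \eqref{shift2} take $p=n+1$ and $q=r=n$, divide by $2n^{\alpha+2}$ and let $n\to\infty$. This gives $f(x+\Delta)+f(x-\Delta)\ge2f(x)$, so the continuous function $f$ is convex. Conversely, a convex $f$ that vanishes at $0$ and is positive elsewhere is strictly increasing, and
\[
f(x+\Delta)-f(x)\ge f(z)-f(z-\Delta)>0.
\]
For $\alpha\ge0$ the coefficient $pq(p^\alpha+q^\alpha)$ is strictly increasing in $p$, and \eqref{shift} follows.
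\end{proof}

\subsection{On Axiom 3}

The third axiom says that polarization rises when members of a central group leave in equal numbers for the two extremes.

\begin{axiom}
For all $p,q$, all $d>0$ and all integers $\Delta$ with $0<\Delta<q/2$,
\[
P((p,q,p),(0,d,2d))<P((p+\Delta,q-2\Delta,p+\Delta),(0,d,2d)).
\]
\end{axiom}

For $\alpha>0$ define
\[
h_\alpha(z)=\frac{2+2(\alpha+1)z^\alpha-(\alpha+1)z-z^{\alpha+1}}{\alpha+2},\qquad M(\alpha)=\max_{z\ge0}h_\alpha(z),
\]
and let $\rho(f)=\inf_{d>0}f(2d)/f(d)$. Since $h_\alpha(1)=1$ and $h_\alpha(z)<0$ for $z\ge2\alpha+2$, the maximum exists and is continuous in $\alpha$.

The next proof differentiates along the transfer, as ER did for real sizes and linear $f$. See also \cite{HO}, where the ratio of the outer to the inner distance is allowed to vary. The point here is that the resulting condition is exact for integer sizes, boundary case included.

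\begin{proposition}\label{ax3}
Let $\theta=\pi^\alpha f(d)$ with $\alpha>0$. Then Axiom 3 holds if and only if $\rho(f)\ge M(\alpha)$.
\end{proposition}

\begin{proof}
Fix $d>0$ and let $\rho=f(2d)/f(d)$. For real $t\in[0,q/2)$ put $u=p+t$ and $v=q-2t$. After a transfer of size $t$, polarization equals $2f(d)\Phi(t)$, where
\[
\Phi(t)=u^{\alpha+1}v+uv^{\alpha+1}+\rho u^{\alpha+2},\qquad\Phi'(t)=(\alpha+2)u^{\alpha+1}\bigl(\rho-h_\alpha(v/u)\bigr).
\]
If $\rho\ge M(\alpha)$, then $\Phi'\ge0$. Its zeros are isolated, because $v/u$ is strictly decreasing in $t$ and $h_\alpha$ is analytic and non-constant on $(0,\infty)$. So $\Phi$ is strictly increasing.

If $\rho<M(\alpha)$, then $h_\alpha>\rho$ on an open interval containing a rational $z>0$. Take $p$ large with $q=zp$ an integer greater than $2$. Then $v/u$ stays in that interval for $0\le t\le1$. Hence $\Phi(1)<\Phi(0)$, and the axiom fails.
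\end{proof}

\begin{lemma}\label{M}
We have $M<2$ on $(0,1]$ and $M(1)=1$. On $[1,\infty)$ the function $M$ is strictly increasing and unbounded.
\end{lemma}

\begin{proof}
Write $T=(\alpha+2)h_\alpha(z)$, and recall Bernoulli's inequality $z^{\alpha+1}\ge(\alpha+1)z-\alpha$. For $\alpha\le1$ we also have $z^\alpha\le1-\alpha+\alpha z$, and so
\[
T\le4+\alpha-2\alpha^2-2(1-\alpha^2)z\le4+\alpha-2\alpha^2<2(\alpha+2).
\]
This gives $M(\alpha)<2$ and, since $h_1(1)=1$, also $M(1)=1$.

Let $\alpha>1$. For $z\le1$ we have $z^\alpha\le z$, so $T\le2+(\alpha+1)z-z^{\alpha+1}\le\alpha+2$. As $h_\alpha'(1)>0$, it follows that $M(\alpha)>1$ and that the maximum is attained at some $z>1$. The first-order condition there is $(2\alpha-z)z^{\alpha-1}=1$. Thus $z<2\alpha$, and at this point
\[
h_\alpha(z)=\frac{2+2z^\alpha-\alpha z}{\alpha+2}<z^\alpha,\qquad
\frac{\partial T}{\partial\alpha}=2z^\alpha-z+(2\alpha+2-z)z^\alpha\log z>z^\alpha.
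\]
Hence $\partial_\alpha h_\alpha(z)=(\partial_\alpha T-h_\alpha(z))/(\alpha+2)>0$, so $M(\alpha')>M(\alpha)$ for all $\alpha'$ slightly larger than $\alpha$. On a compact subinterval of $(1,\infty)$, the continuous function $M$ can therefore attain its maximum only at the right endpoint. This proves strict monotonicity. Finally, $M(\alpha)\ge h_\alpha(2)=2\alpha(2^\alpha-1)/(\alpha+2)\to\infty$.
\end{proof}

\section{The Full Family of Admissible Indices}\label{family}

If $f$ is convex, zero at $0$ and positive elsewhere, then $2\le\rho(f)<\infty$. By Lemma~\ref{M}, there is a unique $\bar\alpha(f)>1$ with
\[
M(\bar\alpha(f))=\rho(f),
\]
and $M(\alpha)\le\rho(f)$ exactly when $0<\alpha\le\bar\alpha(f)$.

\begin{theorem}\label{full}
Let $\theta$ be an antagonism function in the sense of Definition~\ref{ant}, and let $\lambda,\mu\ge2$ be independent integers. Then $P$ satisfies $\Htwo(\lambda)$, $\Htwo(\mu)$ and Axioms 1--3 if and only if
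\[
\theta(\pi,d)=\pi^\alpha f(d)\qquad\text{with $f$ convex and }\ 0<\alpha\le\bar\alpha(f).
\]
In that case $\theta$ is non-decreasing in both arguments and $P$ satisfies Condition H.
\end{theorem}

\begin{proof}
Assume the five conditions. Proposition~\ref{ax2}(a) and Theorem~\ref{two}(a) give $\theta=\pi^\alpha f(d)$ with $\alpha\in\R$. Then $f$ is convex by Proposition~\ref{ax2}(b), $\alpha>0$ by Proposition~\ref{ax1}, and $\alpha\le\bar\alpha(f)$ by Proposition~\ref{ax3}. Conversely, such a $\theta$ is non-decreasing in both arguments, its index is homogeneous in $\bm\pi$, and the same three propositions give the axioms.
\end{proof}

\begin{remark}
For linear $f$ the bound is the constant $\alpha^*$ of ER, given by $M(\alpha^*)=2$. The bound is the same for every convex $f$ with positive slope at $0$, such as $e^d-1$, because then $f(2d)/f(d)\to2$ as $d\to0$. For $f(d)=d^r$, $r\ge1$, it solves $M(\alpha)=2^r$, so every $\alpha>0$ is admissible for some $f$. For example, $h_2$ is maximized at $2+\sqrt3$, and $\alpha=2$ is admissible exactly when $\rho(f)\ge M(2)=3+\frac32\sqrt3$.
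\end{remark}

The following examples mark the limits of Theorems~\ref{one}, \ref{two} and \ref{full}.

\begin{example}[Two independent ratios are needed]
A set of ratios with no independent pair consists of powers of one integer $k\ge2$. Take a continuously differentiable $\omega$ on $(0,\infty)$ with $\omega(kx)=\omega(x)$, $\omega(1)=0$ and $\omega(k+1)\ne0$. Put
\[
\phi(x)=x(1+\eta\,\omega(x)),\qquad\theta(\pi,d)=\phi(\pi)\,d.
\]
Both $\omega(x)$ and $x\omega'(x)$ are bounded, so $\phi$ is positive and strictly increasing for small $\eta>0$. Since $\phi(kx)=k\phi(x)$, every power of $k$ preserves the ranking of all distributions. Yet $\phi$ is not a power function on $\N$, as $\phi(1)=1$, $\phi(k)=k$ and $\phi(k+1)\ne k+1$.

All three axioms hold for small $\eta$. The merger in Axiom 1 changes $P$ by
\[
pq(\phi(2q)-\phi(q))(a+b)-2q^2\phi(q)|b-a|,
\]
which is positive for $a,b$ near $x$. Axiom 2 holds because $pq(\phi(p)+\phi(q))$ is strictly increasing in $p$. In Axiom 3, with $u,v$ as above, polarization is $2d\,[uv(\phi(u)+\phi(v))+2u^2\phi(u)]$. The derivative of the bracket in $t$ is
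\[
3u^2+(u-v)^2+O(\eta)(u^2+v^2),
\]
uniformly in $u,v>0$, and this is positive for small $\eta$.
\end{example}

\begin{example}[Unequal groups are needed]
Let $\theta(\pi,d)=\pi d^3+\pi^2d^4$. It is monotone, and it satisfies Axioms 1--3 because each summand does, by Theorem~\ref{full}. Since $S_{p,p}(d)=2(pd)^3+2(pd)^4$, societies with two equal groups are ranked by $pd$, and every ratio preserves their ranking. But $\theta$ is not of the form $\pi^\alpha f(d)$.
\end{example}

\begin{example}[The role of monotonicity]\label{ex-mono}
Let $\phi(\pi)$ be the largest power of $2$ dividing $\pi$. Then $\theta=\phi(\pi)d$ satisfies Condition H. So the monotonicity hypothesis in Theorem~\ref{two} cannot simply be deleted.

Nor can it be deleted from the last assertion of Theorem~\ref{one}. Put $\tau=(\lambda+1)/2$. Since $\tau^2>\lambda>\tau$, there is $\beta>0$ with $2\tau^{2+\beta}=\lambda(1+\lambda^\beta)$. For $\theta(\pi,d)=d/\pi+\pi^\beta d^{2+\beta}$ and $\Psi(t)=2t+2t^{2+\beta}$ we have
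\[
S_{p,p}(d)=\Psi(pd),\qquad S_{p,\lambda p}(d)=\Psi(\tau pd).
\]
Thus $\Htwo^*(\lambda)$ holds. However, $\theta(\lambda\pi,d)/\theta(\pi,d)$ tends to $1/\lambda$ as $d\to0$ and to $\lambda^\beta$ as $d\to\infty$.
\end{example}

\begin{example}[Continuity at zero is needed]
Let $\theta(\pi,d)=1+\log\pi$ for $d>0$, and $\theta(\pi,0)=0$. Then $S_{p,q}(d)=pq(2+\log(pq))$ is an increasing function of $pq$. So $\Htwo(\lambda)$ holds for every $\lambda$, while Theorem~\ref{one}(b) fails for every $\lambda$.
\end{example}

\section{Comparison with the ER Indices}\label{compare}

CR attribute the linearity of $f$ in the ER indices to the infinite divisibility of individuals. It is also known, from \cite{KNS}, that the ER characterization is sensitive to the wording of Axiom 1. We now show that, with integer sizes, linearity is decided by the size of the neighborhood in that axiom.

For $p\ge2$ and $x>0$, let $\epsilon(p,x)$ be the supremum of those $\epsilon\in(0,x]$ for which the inequality in Axiom 1 holds with $q=1$ for all distinct $a,b\in B(x,\epsilon)$.

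\begin{proposition}\label{tolerance}
Let $\theta=\pi^\alpha f(d)$ with $\alpha>0$ and $f$ convex.
\begin{enumerate}
\item[(a)] If $f$ is linear, then $\epsilon(p,x)=x$ whenever $p\ge2/(2^\alpha-1)$.
\item[(b)] If $f$ is not linear, then $\limsup_{p\to\infty}p^{\alpha/2}\epsilon(p,x)<\infty$ for some $x>0$.
\item[(c)] If $f$ is twice continuously differentiable on $(0,\infty)$, then for every $x>0$ we have $\liminf_{p\to\infty}p^{\alpha/2}\epsilon(p,x)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $a,b=m\pm\delta$ with $0<\delta<m$, and $D(m,\delta)=f(m+\delta)+f(m-\delta)-2f(m)$. By \eqref{merger}, the merger with $q=1$ raises polarization if and only if
\begin{equation}\label{tol}
(p^\alpha+1)D(m,\delta)+\frac{2f(2\delta)}p<2(2^\alpha-1)f(m).
\end{equation}

(a) Here $D=0$ and $f(2\delta)<2f(m)$, so \eqref{tol} holds once $p(2^\alpha-1)\ge2$.

(b) Choose $[u,v]\subset(0,\infty)$ on which $f$ is not affine, and let $L$ be its chord there. For small $\eta>0$, the function $f(t)-L(t)+\eta(t-u)(v-t)$ vanishes at $u$ and $v$ and is negative somewhere between them. It therefore has an interior minimum point $x$. This gives $D(x,\delta)\ge2\eta\delta^2$ for all $\delta$ up to some $\delta_0>0$. If $\delta<\min\{\delta_0,\epsilon(p,x)\}$, then \eqref{tol} yields $\eta p^\alpha\delta^2<(2^\alpha-1)f(x)$. Hence $\epsilon(p,x)=O(p^{-\alpha/2})$.

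(c) There is $C$ such that $D(m,\delta)\le C\delta^2$ when $a,b\in B(x,x/2)$. For such $a,b$ we also have $f(m)\ge f(x/2)$ and $f(2\delta)\le f(x)$. Choose $t>0$ with $Ct^2<(2^\alpha-1)f(x/2)$. Then, for all large $p$, \eqref{tol} holds for all distinct $a,b\in B(x,tp^{-\alpha/2})$.
\end{proof}

By (a) and (b), the indices of Theorem~\ref{full} for which $\epsilon$ in Axiom 1 can be chosen independently of $p$ are exactly the ER indices
\[
\theta(\pi,d)=K\pi^\alpha d,\qquad K>0,\quad 0<\alpha\le\alpha^*.
\]
(The finitely many $p$ left out of (a) are covered by Proposition~\ref{ax1}.) Part (c) shows that the exponent in (b) is optimal.

In the other direction, the sufficiency proofs of Section~\ref{axioms} apply to real sizes and real transfers. Every index of Theorem~\ref{full} therefore satisfies Condition H and Axioms 2 and 3 on divisible populations, and it satisfies Axiom 1 there if $\epsilon$ may also depend on $q$. What separates the two families is whether one neighborhood must serve for arbitrarily small ratios $q/p$.

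\section{Concluding Remarks}

For antagonism functions as in Definition~\ref{ant}, Condition H can be tested on two-group societies. Under Axiom 2, or under monotonicity in group size, it can be tested with doubling and tripling alone. The family found by CR thus follows from ordinal judgments about societies with at most three groups, and its monotonicity is a consequence of those judgments.

Like ER and CR, we have taken the additive form of $P$ as given, and we have allowed comparisons between societies of different total size. We do not know whether Theorem~\ref{one} remains true when the two societies being compared must have the same population.

\end{document}
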